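# The Price of Conditional Independence: Near-optimal Anti-correlation Data Augmentation for L1-ball-type Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-correlation Gaussian is a latent variable that makes the coordinates of an L1-ball-type posterior conditionally independent. We ask how many iterations the best latent variable with this property needs in order to do the work of one sweep of the one-at-a-time Gibbs sampler. In linear regression the worst-case answer is $\lambda L^2$, up to a logarithmic factor. Here $\lambda$ is the largest eigenvalue of the standardized Gram matrix, and $L$ is the log penalty for including a predictor. We attain this order by applying the anti-correlation Gaussian to a random block of coordinates. For every design, response and square-integrable function, the autocorrelation time of the new sampler is determined up to absolute constants by that of the one-at-a-time sampler. No condition on dimension, coherence or signal strength is needed. Conversely, we give designs on which every latent variable chosen without the response loses a factor of order $\lambda L^2/\log^3(\lambda L)$, and on which the original anti-correlation Gaussian loses a factor exponential in $L$. The upper bound extends to soft-thresholded Gaussian process smoothing, latent Gaussian models and Ising models.

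## 1 Introduction

Gaussian latent variables have long been used to remove quadratic interactions, under the name of the Hubbard–Stratonovich transform. Martens and Sutskever (2010) used them to update all sites of a Markov random field at once, and Ghosh and Clyde (2011) used an augmented design for the same purpose in variable selection. Zheng and Duan (2023) developed the anti-correlation Gaussian for L1-ball-type priors (Xu and Duan, 2023), which produce exact zeros by soft-thresholding. They proved geometric ergodicity and left the rate open. Quantitative results for Gaussian augmentations are available under log-concavity or a functional inequality (Chen et al., 2022), for Ising models with weak interactions (Bauerschmidt and Bodineau, 2019; Chen et al., 2025), and for sparse regression with sufficiently many observations per parameter (Montanari and Wu, 2024).

The anti-correlation sampler was designed to replace one-at-a-time updating. It is therefore natural to measure it against that sampler on an arbitrary posterior, and to ask whether another latent variable that gives conditional independence would do better.

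The closest comparisons concern spin systems. Lee (2023) showed that resampling $k$ uniformly chosen coordinates multiplies the spectral gap by order $k$. This requires a draw from the joint law of the block. For high-temperature $p$-spin models, Anari et al. (2026) obtain such draws with the help of a Gaussian augmentation. Liu and Yin (2022) simulate the one-at-a-time chain in parallel under a Dobrushin-type condition. A recent preprint (arXiv:2612.32699) transfers Poincaré inequalities between a spin system and its Hubbard–Stratonovich field. In optimization, Bradley et al. (2011) showed that coordinate descent for the lasso can update about $p/\lambda$ of the $p$ coordinates at once. To our knowledge, the best achievable efficiency under conditional independence has not been studied.

In this article we determine it, up to a logarithmic factor. Let $\Gamma(\lambda,L)$ be the number of iterations needed to match one sweep, for the best latent variable chosen without the response and the worst L1-ball regression with parameters $\lambda$ and $L$. Precise definitions are given below. We prove that

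$$
\frac{c\,\lambda L^2}{\log^3(\lambda L)}\;\le\;\Gamma(\lambda,L)\;\le\;C\lambda L^2
\qquad(\lambda\ge2,\ L\ge C\log\lambda),
\tag{1.1}
$$

where $c$ and $C$ denote positive absolute constants. The upper bound comes from an exact sampler that updates a fraction $q\asymp1/(\lambda L^2)$ of the coordinates independently. One of its iterations is worth $q$ sweeps up to absolute constants, for each function separately. The original sampler, which updates every coordinate, can need $e^{cL}$ iterations to match one sweep.

## 2 Blocked Gibbs Sampling with Thinned Anti-correlation Gaussian

### 2.1 Motivating Problems

We consider a probability distribution on $\mathbb R^p$ of the form

$$
\Pi(dz)\propto\exp\Big(-\tfrac12z'Qz+\varphi'z\Big)\prod_{j=1}^p\nu_j(dz_j),
\tag{2.1}
$$

where $Q$ is positive semi-definite with unit diagonal. Let $\lambda\ge1$ be its largest eigenvalue. The full conditional of $z_j$ belongs to the family $\mu_{j,h}(dz_j)\propto\exp(hz_j-z_j^2/2)\,\nu_j(dz_j)$. Our only assumption is that these laws are proper and that, for some $v\ge1$,

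$$
\operatorname{Var}(\mu_{j,h})\le v\qquad\text{for all }j\text{ and all }h\in\mathbb R.
\tag{2.2}
$$

This is a one-dimensional condition. It allows $\Pi$ to be highly multimodal.

The L1-ball-type posterior with a centered Gaussian precursor $\beta$ is

$$
\Pi(\beta)\propto\exp\Big(-\tfrac12\theta'M\theta+\phi'\theta-\tfrac12\beta'H\beta\Big),\qquad
\theta_j=\operatorname{sign}(\beta_j)(|\beta_j|-\kappa_j)_+ .
\tag{2.3}
$$

As in the convergence theory of Zheng and Duan (2023), the hyperparameters are fixed. In linear regression, $M=X'\Omega X$, $\phi=X'\Omega y$ and $H=\operatorname{diag}(1/\tau_j)$.

Put $z_j=(M_{jj}+1/\tau_j)^{1/2}\theta_j$. A change of variables gives (2.1), with $Q$ equal to $M+H$ rescaled to unit diagonal, and

$$
\nu_j(dz_j)=w_j\,\delta_0(dz_j)+\frac{e^{-L_j-a_j|z_j|}}{\sqrt{2\pi}}\,dz_j,\qquad
L_j=\frac{\kappa_j^2}{2\tau_j}+\frac12\log(1+\tau_jM_{jj}).
\tag{2.4}
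$$

Here $w_j$ is the prior probability of $\theta_j=0$, and $a_j=\kappa_j\tau_j^{-1}(M_{jj}+1/\tau_j)^{-1/2}$. The response enters only through $\varphi$. We call $L=\max_jL_j$ the inclusion penalty. It is $O(\log np)$ when the prior inclusion probability is a fixed power of $1/p$ and $\tau_jM_{jj}=O(n)$.

**Lemma 2.1.** *In L1-ball linear regression, (2.2) holds with $v=2L+4$.*

*Proof.* By symmetry take $h\ge0$. The continuous component of $\mu_{j,h}$ has density proportional to $e^{-V}$, where $V(x)=x^2/2+a_j|x|-hx$ is minimized at $t=(h-a_j)_+$. Since $(x-t)V'(x)\ge(x-t)^2$, integration by parts shows that its second moment about $t$ is at most one.

If $t>0$, the unnormalized mass of this component is at least $e^{t^2/2-L}/2$, while the atom has mass at most one. Hence

$$
\operatorname{Var}(\mu_{j,h})\le1+t^2\min\{1,2e^{L-t^2/2}\}\le1+2(L+\log2)+2/e\le2L+4.\qquad\square
$$

### 2.2 Thinned Anti-correlation Gaussian

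We call a latent variable $W$ *decoupling* if $z_1,\dots,z_p$ are independent given $W$. Its two-block sampler alternates between $(W\mid z)$ and $(z\mid W)$.

Changing $\varphi$ multiplies (2.1) by a product function, so a kernel $(W\mid z)$ that is decoupling for one $\varphi$ is decoupling for all. We call $W$ *response-free* if the same kernel is used for every $\varphi$. The anti-correlation Gaussian $r\sim\mathrm N[(dI-M)\theta,\ dI-M]$, with $d>\lambda_{\max}(M)$, is an example.

We apply the same construction to a random block $S\subseteq\{1,\dots,p\}$ on which $Q$ is close to the identity. Let $1_S$ be the indicator vector of $S$. We require

$$
\|Q_{SS}-I\|<\varepsilon\ \text{ always},\qquad
\Pr(j\in S)=q\ \text{ for all }j,\qquad
\operatorname{Cov}(1_S)\preceq20\,qI,
\tag{2.5}
$$

where $\|\cdot\|$ is the spectral norm.

> **Algorithm 1: Thinned Anti-correlation Gibbs Sampler.** Set $\varepsilon=1/(8v)$ and repeat:
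>
> 1. Draw $S$ from a law satisfying (2.5), independently of $z$.
> 2. With $A=(1+\varepsilon)I-Q_{SS}$, draw $r\sim\mathrm N(Az_S,A)$.
> 3. Independently for $j\in S$, draw $z_j$ from the law proportional to
> $$\exp\Big\{-\tfrac12(1+\varepsilon)z_j^2+\Big(\varphi_j+r_j-\sum_{k\notin S}Q_{jk}z_k\Big)z_j\Big\}\,\nu_j(dz_j).$$

As a function of $z_S$, the density of $r$ is proportional to $\exp(r'z_S-z_S'Az_S/2)$, which cancels the interactions within $S$. Thus Algorithm 1 is the two-block sampler of the response-free decoupling variable $W=(S,z_{S^c},r)$, and it leaves $\Pi$ invariant. Under (2.4), each draw in step 3 is from a mixture of an atom and two truncated Gaussians.

### 2.3 Sampling of the Blocks

The first two requirements in (2.5) are of the kind provided by a Kadison–Singer paving (Marcus et al., 2015). A uniformly chosen part of a fixed paving generally violates the third, because its members always appear together. Ercan (2026, Section 7.2) has recently obtained related spectral thinnings with prescribed marginals by vector balancing.

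We give a direct construction. It uses the barrier method of Batson et al. (2012), in the randomized online form of Cohen et al. (2016). The additional ingredient is a bound on the total effect of one selection on all later ones.

We first control the largest eigenvalues of two matrices at once. Let $Q^{(1)},Q^{(2)}$ be positive semi-definite, with unit diagonals and norms at most $\lambda$. For $0<\varepsilon\le1$ set

$$
\alpha=\frac{\varepsilon}{272\lambda},\qquad b=17\alpha=\frac{\varepsilon}{16\lambda},\qquad q=\frac{\alpha\varepsilon}8=\frac{\varepsilon^2}{2176\lambda}.
$$

Write either matrix as the Gram matrix of unit vectors $x_1,\dots,x_p$, so that $\sum_jx_jx_j'\preceq\lambda I$. We omit the superscript in statements that hold for both. Define

$$
G_j(U)=\Big[\big(1+\tfrac{15}{16}\varepsilon\big)I+b\sum_{k\le j}x_kx_k'-\sum_{k\in U}x_kx_k'\Big]^{-1},\qquad
\xi_j(U)=x_j'G_j(U)x_j-\frac1{1+\varepsilon},
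$$

$$
q_j(U)=\alpha\big[\varepsilon/4-\xi_j^{(1)}(U)-\xi_j^{(2)}(U)\big]_+ .
$$

For a given order of the coordinates, relabeled as $1,\dots,p$, the scheme is as follows.

1. Start from $U_0=\emptyset$. For $j=1,\dots,p$, draw $F_j\sim\text{Bernoulli}[q_j(U_{j-1})]$. Let $U_j=U_{j-1}\cup\{j\}$ if $F_j=1$, and $U_j=U_{j-1}$ otherwise.
2. Form $S$ by keeping each $j\in U_p$ independently with probability $\rho_j=q/\mathbb EF_j$.

**Lemma 2.2.** *For every order the scheme is well defined, $\Pr(j\in S)=q$, and $Q^{(m)}_{SS}\prec(1+\varepsilon)I$ for $m=1,2$. There is a list of $p^2$ orders such that $\operatorname{Cov}(1_S)\preceq19qI$ when the order is drawn uniformly from the list.*

*Proof.* **1. Barrier.** The matrix inverted in $G_j(U)$ is at most $(1+\varepsilon)I$. While it is positive definite, we therefore have $G_j(U)\succeq I/(1+\varepsilon)$, $\xi_j\ge0$ and $q_j\le\alpha\varepsilon/4=2q$.

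Write $G=G_j(U_{j-1})$ and $\ell=x_j'Gx_j$. If $q_j>0$, then

$$
1-\ell=\frac{\varepsilon}{1+\varepsilon}-\xi_j>\frac\varepsilon4,\qquad\frac{q_j}{1-\ell}\le\alpha.
\tag{2.6}
$$

Since $\ell<1$, selecting $j$ preserves positive definiteness. At the end $\sum_{k\in U_p}x_kx_k'\prec(1+\varepsilon)I$, which gives the spectral bound.

By the Sherman–Morrison formula,

$$
G_j(U_j)=G+F_j\frac{Gx_jx_j'G}{1-\ell},\qquad
G_{j-1}(U_{j-1})=G+\frac{b\,Gx_jx_j'G}{1-b\ell},
$$

where $0<1-b\ell\le1$ and the term containing $F_j$ is absent if $F_j=0$. With (2.6), this gives

$$
\mathbb E[G_j(U_j)\mid U_{j-1}]\preceq G_{j-1}(U_{j-1})-16\alpha\,Gx_jx_j'G.
\tag{2.7}
$$

In particular $\mathbb EG\preceq\mathbb EG_{j-1}(U_{j-1})\preceq G_0(\emptyset)$, so $\mathbb E\xi_j\le\varepsilon/16$. Hence $\mathbb EF_j\ge\alpha(\varepsilon/4-\varepsilon/8)=q$. Thus $\rho_j\le1$ and the marginals equal $q$.

**2. Effect of one selection.** Removing an element from $U$ decreases $G_j(U)$ and increases $q_j(U)$. So every subset of a history with positive probability also has positive probability.

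Suppose $q_i(U)>0$, and run the scheme from $U_i=U\cup\{i\}$. Put $\tilde U_j=U_j\setminus\{i\}$ and, for $j>i$,

$$
\pi_j=q_j(\tilde U_{j-1})-q_j(U_{j-1})\ge0 .
$$

For either matrix, again with $G=G_j(U_{j-1})$,

$$
\xi_j(U_{j-1})-\xi_j(\tilde U_{j-1})=\frac{(x_j'Gx_i)^2}{1+x_i'Gx_i}\le\varepsilon\,(x_j'Gx_i)^2 ,
$$

because $(1+x_i'Gx_i)^{-1}=1-x_i'G_j(\tilde U_{j-1})x_i\le\varepsilon$. Evaluate (2.7) at $x_i$, sum over $j>i$, and use (2.6) at step $i$:

$$
16\alpha\,\mathbb E\sum_{j>i}\big[x_j'G_j(U_{j-1})x_i\big]^2\le x_i'G_i(U\cup\{i\})x_i\le\frac4\varepsilon .
$$

Since $q_j$ is $\alpha$-Lipschitz in each $\xi_j^{(m)}$, each matrix contributes at most $1/4$ to $\mathbb E\sum_{j>i}\pi_j$. Therefore

$$
\mathbb E\sum_{j>i}\pi_j\le\tfrac12.
\tag{2.8}
$$

**3. Variance for one order.** Let $y_j$ be vectors with $\|y_j\|\le s_j$, where $s_1\ge\dots\ge s_p$. Define

$$
\Psi_j(U)=\mathbb E\Big[\sum_{k>j}F_ky_k\,\Big|\,U_j=U\Big],\qquad
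D_j(U)=y_j+\Psi_j(U\cup\{j\})-\Psi_j(U),
$$

with $D_j(U)=0$ if $q_j(U)=0$. Then $\Psi_{j-1}(U)=\Psi_j(U)+q_j(U)D_j(U)$. Along the run in part 2, it follows that

$$
F_jy_j+\Psi_j(\tilde U_j)-\Psi_{j-1}(\tilde U_{j-1})=[F_j-q_j(\tilde U_{j-1})]\,D_j(\tilde U_{j-1}).
$$

Summing over $j>i$ and taking expectations gives

$$
D_i(U)=y_i-\mathbb E\sum_{j>i}\pi_jD_j(\tilde U_{j-1}).
$$

By (2.8) and backward induction, $\|D_i(U)\|\le2s_i$ for every history. The centered sum $\sum_j(F_j-\mathbb EF_j)y_j$ has martingale increments $[F_j-q_j(U_{j-1})]D_j(U_{j-1})$. As $q_j\le2q$, its mean squared norm is at most $8q\sum_js_j^2$.

Given $B\succeq0$, order the coordinates by decreasing $B_{jj}$. Take $y_j=\rho_jB^{1/2}e_j$ and $s_j^2=B_{jj}$. The independent coins in the second step of the scheme add at most $q\operatorname{tr}B$, so for this order

$$
\operatorname{tr}[B\operatorname{Cov}(1_S)]\le9q\operatorname{tr}B.
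\tag{2.9}
$$

**4. Mixing the orders.** We use the approachability argument of Blackwell (1956). For an order $\sigma$, let $C_\sigma=\operatorname{Cov}_\sigma(1_S)-9qI$, so that $\|C_\sigma\|_F\le10pq$.

Start from $Z_0=0$. Given $Z_k$, let $B=(Z_k)_+$ be its positive part. By (2.9) we can choose $\sigma$ with $\operatorname{tr}(BC_\sigma)\le0$, and we set $Z_{k+1}=Z_k+C_\sigma$. Since $\|Z_+\|_F$ is the distance from $Z$ to the negative semi-definite cone,

$$
\|(Z_{k+1})_+\|_F^2\le\|B+C_\sigma\|_F^2\le\|(Z_k)_+\|_F^2+(10pq)^2 .
$$

Thus $Z_{p^2}/p^2\preceq10qI$. All orders give the same mean, so the covariance of the mixture is $9qI+Z_{p^2}/p^2\preceq19qI$. $\square$

**Theorem 2.3.** *For every $Q$ and $0<\varepsilon\le1$, there is a law for $S$, depending only on $Q$ and $\varepsilon$, that satisfies (2.5) with $q=c_0\varepsilon^2/\lambda$, where $c_0=1/(2\cdot2176^2)$.*

*Proof.* Apply Lemma 2.2 with both matrices equal to $Q$ and tolerance one. This gives a set $R$ with marginals $q_1=1/(2176\lambda)$ and $Q_{RR}\prec2I$.

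The matrices $Q_{RR}$ and $2I-Q_{RR}$ are positive semi-definite, with unit diagonals and norms at most two. Applying the lemma to them gives $S\subseteq R$ with conditional marginals $q_2=\varepsilon^2/4352$ and $\|Q_{SS}-I\|<\varepsilon$. Finally, $q=q_1q_2$ and

$$
\operatorname{Cov}(1_S)\preceq19q_2\,\mathbb E\operatorname{diag}(1_R)+q_2^2\operatorname{Cov}(1_R)\preceq19q(1+q_2)I\preceq20qI.\qquad\square
$$

**Remark 2.1.** By Carathéodory's theorem, the law can be replaced by one with the same first two moments on at most $p(p+1)/2+1$ of its sets. It can therefore be tabulated once and reused for every response. We have not optimized $c_0$, and we do not analyze the cost of this precomputation.

## 3 Efficiency Guarantee

Inner products and norms of functions are taken in $L^2(\Pi)$. Let $P$ be a reversible, positive semi-definite Markov operator, and let $f\ne0$ have mean zero. We define the autocorrelation time

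$$
T_P(f)=\sum_{m\ge0}\frac{\langle f,P^mf\rangle}{\|f\|^2}\in[1,\infty].
$$

The asymptotic effective sample size per iteration is $1/[2T_P(f)-1]$, and $\sup_fT_P(f)$ is the inverse spectral gap.

We write $T_W(f)$ for the two-block sampler of a latent variable $W$. Our benchmark is the random-scan sampler $P_G$, which redraws one uniformly chosen coordinate from its full conditional. We measure its time in sweeps, $T_G(f)=T_{P_G}(f)/p$.

**Theorem 3.1.** *Every decoupling variable satisfies $T_W(f)\ge T_G(f)$. Under (2.2), Algorithm 1 satisfies*

$$
\frac{T_G(f)}q\;\le\;T_W(f)\;\le\;1+\frac{40\,T_G(f)}q
\tag{3.1}
$$

*for every $\varphi$ and every $f$. One can always take $q=c_0/(64\lambda v^2)$.*

The proof is in Appendix A. The lower inequalities are a standard use of the Efron–Stein inequality, as in Chen and Eldan (2022). The main content is the upper inequality. Combining it with Lemma 2.1 gives the result for regression.

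**Corollary 3.2.** *For every L1-ball linear regression there is a response-free decoupling variable such that, for all responses and all $f$,*

$$
T_W(f)\le1+C\lambda(1+L)^2\,T_G(f).
$$

**Remark 3.1.** An iteration of Algorithm 1 redraws $qp$ coordinates on average. By (3.1), redrawing them independently increases the number of coordinate updates per autocorrelation time by at most a factor of 40, plus one block. When $\lambda=O(1+p/n)$ and $L=O(\log np)$, the blocks can have expected size of order $\min(n,p)/\log^2(np)$.

**Remark 3.2.** Taking the supremum over $f$ gives the same comparison for spectral gaps. The statement for each $f$ is stronger. It remains informative when a mode of negligible mass makes both gaps exponentially small.

## 4 Optimality

Let $u$ be a square-integrable function of $z_j$ alone, and suppose $f=u-\mathbb E(u\mid z_{-j})$ is non-zero. We show in Appendix B that

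$$
T_G(f)=1,\qquad T_W(f)\ge\frac{\mathbb E\operatorname{Var}(u\mid z_{-j})}{\mathbb E\operatorname{Var}(u\mid W)}.
\tag{4.1}
$$

It follows that the factor $\lambda$ is needed for every design, already when $\kappa=0$.

**Theorem 4.1.** *Let $\Pi$ be Gaussian with precision $Q\succ0$. For every decoupling variable there is an $f$ with $T_G(f)=1$ and $T_W(f)\ge\lambda$.*

*Proof.* The matrix $\mathbb E\operatorname{Cov}(z\mid W)$ is diagonal and at most $Q^{-1}$. Evaluating it at a top eigenvector of $Q$ shows that some diagonal entry is at most $1/\lambda$. Apply (4.1) to the corresponding $u=z_j$, for which $\operatorname{Var}(z_j\mid z_{-j})=1$. $\square$

The factor $L^2$ is also needed, up to logarithms. In the next result the latent variable can take values in any space, and its law can depend in any way on $\theta$, the design and the prior.

**Theorem 4.2.** *Let $\lambda\ge2$ and $L\ge C\log\lambda$, with $C$ a sufficiently large absolute constant. There is an L1-ball regression design and prior, with inclusion penalty $L$ and $\frac23I\preceq Q\preceq\lambda I$, for which the following hold.*

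*(a) For every response-free decoupling variable, there are a response and an $f$ with*

$$
T_G(f)=1,\qquad T_W(f)\ge\frac{c\,\lambda L^2}{\log^3(\lambda L)}.
$$

*(b) For the anti-correlation Gaussian with any $d>\lambda_{\max}(M)$, there are a response and an $f$ with $T_G(f)=1$ and $T_W(f)\ge e^{L/96}/12$.*

The proof is in Appendix B.

We can now define $\Gamma(\lambda,L)$. It is the infimum of the numbers $\Gamma$ with the following property. Every regression design and prior with parameters at most $\lambda$ and $L$ admits a response-free decoupling variable such that $T_W(f)\le1+\Gamma\,T_G(f)$ for all responses and all $f$. Corollary 3.2 and Theorem 4.2(a) prove (1.1).

## 5 Extensions

Theorem 3.1 uses the prior only through $v$. We give three further classes of models.

The first is soft-thresholded Gaussian process smoothing (Kang et al., 2018). This is (2.3) with $M$ diagonal and $H\succ0$ arbitrary. Take $z_j=H_{jj}^{1/2}\beta_j$, let $Q$ be $H$ rescaled to unit diagonal, and let $\nu_j(dz_j)=\exp(\phi_j\theta_j-M_{jj}\theta_j^2/2)\,dz_j$.

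The function $\theta_j^2$ is convex in $\beta_j$, and $|\theta_j-\beta_j|\le\kappa_j$. Hence $\mu_{j,h}$ has density at most $e^{2\kappa_j|\phi_j|}$ with respect to a 1-strongly log-concave law. If that law has mean $m$, its expectation of $e^{(z_j-m)^2/4}$ is at most $\sqrt2$. Jensen's inequality then gives (2.2) with $v=2+8\max_j\kappa_j|\phi_j|$.

The second class consists of latent Gaussian models with log-concave likelihoods, together with Gaussians truncated to a box. Each $\nu_j$ is log-concave, so $v=1$ by the Brascamp–Lieb inequality. The price is $O(\lambda)$, which is optimal in this class by Theorem 4.1.

The third is the Ising model proportional to $\exp(s'Js/2+h's)$ on $\{\pm1\}^p$, where $J$ has zero diagonal. Take $v=1+\|J\|$, $z=\sqrt v\,s$ and $Q=I-J/v$, so that $\lambda\le2$. Then (3.1) holds with $q\asymp(1+\|J\|)^{-2}$, at every temperature and for every external field.

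## 6 Discussion

A latent variable that gives conditional independence cannot shorten the autocorrelation time below that of one-at-a-time sweeps. Its benefit is that the updates can run simultaneously. We have shown that a fraction of order $1/(\lambda L^2)$ of the coordinates can be updated in this way with only a constant loss, and that no response-free latent variable does substantially better in the worst case.

Our results count iterations at stationarity, with fixed hyperparameters. They do not compare wall-clock times, and $c_0$ is too small to guide tuning. We have not closed the logarithmic gap in (1.1). For latent variables tailored to the response, our only lower bound is the factor $\lambda$. Posteriors with both $M$ and $H$ non-diagonal fall outside (2.1).

## Appendix A: Proof of the Efficiency Guarantee

The two-block operator $Pu=\mathbb E[\mathbb E(u\mid W)\mid z]$ is a positive semi-definite contraction. Define

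$$
\mathcal E_W(u)=\langle u,(I-P)u\rangle=\mathbb E\operatorname{Var}(u\mid W),\qquad
\mathcal E_G(u)=p\langle u,(I-P_G)u\rangle=\sum_j\mathbb E\operatorname{Var}(u\mid z_{-j}).
$$

By the spectral theorem, with $0/0=0$,

$$
T_W(f)\|f\|^2=\sup_u\frac{\langle f,u\rangle^2}{\mathcal E_W(u)},\qquad
T_G(f)\|f\|^2=\sup_u\frac{\langle f,u\rangle^2}{\mathcal E_G(u)}.
\tag{A.1}
$$

**1. Lower inequalities.** The Efron–Stein inequality for the product law of $(z\mid W)$ gives

$$
\mathcal E_W(u)\le\sum_j\mathbb E\operatorname{Var}(u\mid W,z_{-j})\le\mathcal E_G(u).
$$

For Algorithm 1, condition first on $S$, which is independent of $z$. Only the terms with $j\in S$ contribute, so $\mathcal E_W\le q\,\mathcal E_G$. Now apply (A.1).

For the upper inequality, fix $u\in L^2(\Pi)$ and put

$$
\hat u=\mathbb E(u\mid W),\qquad g_S=\mathbb E(\hat u\mid z,S),\qquad g=\mathbb E(\hat u\mid z)=Pu.
$$

In parts 2 and 3, the block $S$ is fixed.

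**2. One coordinate.** For $j\in S$, let $\hat u_j=\mathbb E(\hat u\mid z,r_j)$. Note that $A_{jj}=\varepsilon$.

Given $z$, the residual $r-Ae_jr_j/\varepsilon$ is independent of $r_j$. Its law is $\mathrm N(\tilde Az_S,\tilde A)$, where $\tilde A=A-Ae_je_j'A/\varepsilon$. Since $\tilde Ae_j=0$, this law does not involve $z_j$. As $\hat u$ depends only on $(z_{S^c},r)$, it follows that $\hat u_j$ is a function of $(z_{-j},r_j)$ alone.

Condition also on $z_{-j}$. The law $K_{z_j}$ of $r_j$ is $\mathrm N(\varepsilon z_j+\text{constant},\ \varepsilon)$. Let $\bar K$ be its average over $z_j$. Since $g_S=\int\hat u_j\,dK_{z_j}$, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}(g_S\mid z_{-j})\le\mathbb E\big[\chi^2(K_{z_j}\|\bar K)\mid z_{-j}\big]\operatorname{Var}(\hat u_j\mid z_{-j}).
$$

Let $\tilde z_j$ be a conditionally independent copy of $z_j$. By (2.2), the log-Laplace transform of $z_j$ has second derivative at most $v$, so $\mathbb Ee^{s(z_j-\tilde z_j)}\le e^{vs^2}$. Using the convexity of $\chi^2$ in its second argument and an independent standard Gaussian $\gamma$,

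$$
1+\mathbb E\chi^2(K_{z_j}\|\bar K)\le\mathbb Ee^{\varepsilon(z_j-\tilde z_j)^2}
=\mathbb Ee^{\sqrt{2\varepsilon}\,\gamma(z_j-\tilde z_j)}\le\mathbb Ee^{2\varepsilon v\gamma^2}=\sqrt2 .
$$

Thus $\operatorname{Var}(g_S\mid z_{-j})\le\frac12\operatorname{Var}(\hat u_j\mid z_{-j})$. By the law of total variance,

$$
\operatorname{Var}(g_S\mid z_{-j})\le\mathbb E\big[\operatorname{Var}(\hat u_j\mid z)\mid z_{-j}\big].
\tag{A.2}
$$

**3. One block.** We use a known Gaussian correlation inequality (see Veraar, 2009), whose proof is short. Given $z$, the vector $r$ has correlation matrix $R=A/\varepsilon\preceq2I$. By the Schur product theorem, its entrywise powers also satisfy $R^{\circ m}\preceq2I$.

Expand each $\hat u_j$ in orthonormal Hermite polynomials of the standardized $r_j$, and collect the coefficients of degree $m$ in a vector $c_m$. Then

$$
\operatorname{Var}\Big(\sum_{j\in S}\hat u_j\,\Big|\,z\Big)=\sum_{m\ge1}c_m'R^{\circ m}c_m\le2\sum_{j\in S}\operatorname{Var}(\hat u_j\mid z).
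$$

Moreover, $\sum_j\operatorname{Var}(\hat u_j\mid z)=\operatorname{Cov}(\hat u,\sum_j\hat u_j\mid z)$. By Cauchy–Schwarz, this sum is at most $2\operatorname{Var}(\hat u\mid z)$. With (A.2), we obtain for each fixed $S$

$$
\sum_{j\in S}\mathbb E\operatorname{Var}(g_S\mid z_{-j})\le2\,\mathbb E\big[\operatorname{Var}(\hat u\mid z,S)\mid S\big].
\tag{A.3}
$$

**4. Averaging over blocks.** Let $g^{(j)}(z)=\mathbb E_S[g_S(z)\mid j\in S]$. By convexity of the variance and (A.3),

$$
\sum_j\mathbb E\operatorname{Var}(g^{(j)}\mid z_{-j})\le\frac2q\,\mathbb E\operatorname{Var}(\hat u\mid z,S).
$$

For fixed $z$, we have $g^{(j)}-g=q^{-1}\operatorname{Cov}_S(1_{j\in S},g_S)$. The covariance bound in (2.5) and Cauchy–Schwarz give

$$
\sum_j(g^{(j)}-g)^2\le\frac{20}q\operatorname{Var}_S(g_S).
$$

Also $\mathbb E\operatorname{Var}(g\mid z_{-j})\le2\mathbb E\operatorname{Var}(g^{(j)}\mid z_{-j})+2\mathbb E(g^{(j)}-g)^2$. Summing over $j$ and using the law of total variance,

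$$
\mathcal E_G(Pu)\le\frac{40}q\,\mathbb E\operatorname{Var}(\hat u\mid z)=\frac{40}q\,\langle Pu,(I-P)u\rangle.
\tag{A.4}
$$

**5. Autocorrelation times.** Assume $T_G(f)<\infty$ and take $u=\sum_{m=0}^kP^mf$. Then $(I-P)u=f-P^{k+1}f$. Since $P$ is positive semi-definite, $\langle Pu,(I-P)u\rangle\le\langle Pu,f\rangle$. By (A.1) and (A.4),

$$
\langle f,Pu\rangle^2\le T_G(f)\|f\|^2\,\mathcal E_G(Pu)\le\frac{40}q\,T_G(f)\|f\|^2\,\langle f,Pu\rangle .
$$

Hence $\sum_{m=1}^{k+1}\langle f,P^mf\rangle\le40\,T_G(f)\|f\|^2/q$. Letting $k\to\infty$ proves (3.1). The stated value of $q$ comes from Theorem 2.3 with $\varepsilon=1/(8v)$. $\square$

## Appendix B: Proof of the Lower Bounds

We first prove (4.1). We have $\|f\|^2=\langle f,u\rangle=\mathcal E_G(u)=\mathbb E\operatorname{Var}(u\mid z_{-j})$. For any $w$,

$$
\langle f,w\rangle^2=[\mathbb E\operatorname{Cov}(u,w\mid z_{-j})]^2\le\|f\|^2\mathcal E_G(w),
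$$

with equality at $w=u$. Both claims now follow from (A.1). We turn to Theorem 4.2.

**1. The design.** Set

$$
N=\Big\lfloor\Big(\frac L{216\log(\lambda L)}\Big)^2\Big\rfloor,\qquad k=\lfloor\lambda\rfloor,\qquad p=Nk,\qquad N_0=\lceil3\log_2N\rceil .
$$

By taking $C$ large, we may assume that $N$ and $L$ exceed any absolute constant.

There is a symmetric $N\times N$ matrix $\Sigma$, with zero diagonal and off-diagonal entries $\pm1$, such that $\|\Sigma\|\le3\sqrt N$ and every $N_0$ indices contain a pair with entry $+1$. Indeed, for independent random signs, $\|\Sigma\|/\sqrt N\to2$ in probability (Füredi and Komlós, 1981). The second property fails with probability at most $N^{N_0}2^{-N_0(N_0-1)/2}\to0$.

Let

$$
Q=\frac23I_p+\frac13\Big(I_N+\frac{\Sigma}{3\sqrt N}\Big)\otimes1_k1_k' .
$$

Then $Q$ has unit diagonal, $Q\succeq\frac23I$, and $\frac43\le\lambda_{\max}(Q)\le\frac23(1+k)\le\lambda$. Call two distinct coordinates *conflicting* if $Q_{ij}\ge\delta=1/(9\sqrt N)$. Every set of $N_0$ coordinates contains a conflicting pair.

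Take $\tau_j=2$, $M=Q-I/2\succ0$, $X=M^{1/2}$ and $\Omega=I$. Choose the common threshold so that $L_j=L$. Then $z=\theta$, and every $\varphi\in\mathbb R^p$ arises from some response. By (2.4),

$$
\nu_j(dx)\propto\delta_0(dx)+e^{-t^2/2-a|x|}\,dx/\sqrt{2\pi},
$$

where $t>0$ is defined by $e^{-t^2/2}=e^{-L}/w_j$. For large $L$ we have $t^2\ge L$. Since $p\le(\lambda L)^2$,

$$
e^{-t^2/8}\le e^{-\delta t^2/4}\le(\lambda L)^{-6}\le p^{-3}.
\tag{B.1}
$$

Put $h=a+t$. Then $\mu_{j,h}\propto\delta_0+\sigma$, where $\sigma$ is dominated by $\mathrm N(t,1)$ and agrees with it on $(0,\infty)$. In particular, the total mass $\zeta$ of $\sigma$ lies in $[1/2,1]$.

**2. Reduction to a testing problem.** Fix a response-free kernel $(W\mid z)$. Let $\Lambda_j$ and $\Lambda_*$ be the joint measures of $(z,W)$ for $\varphi=he_j$ and $\varphi=h1_p$, each scaled to give $\{z=0\}$ mass one. They agree on $\{z_{-j}=0\}$.

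Write $\omega=e^{-t^2/2}$. Using $Q\succeq\frac23I$ and a Gaussian integral, the $\Lambda_j$-mass of the event that $z$ has support $J$ is at most $(2\omega)^{|J|}$ if $j\notin J$. It is at most $(2\omega)^{|J|}\omega^{-3/2}$ if $j\in J$. By (B.1),

$$
\Lambda_j(z_{-j}\ne0)\le(1+2\omega^{-1/2})\big[(1+2\omega)^p-1\big]\le12p\,\omega^{1/2}\le e^{-t^2/8}.
$$

Apply (4.1) with $\varphi=he_j$ and $u=1(z_j\ne0)$, computing the numerator and denominator under $\Lambda_j$. The event $\{z_{-j}=0\}$ contributes $\zeta/(1+\zeta)\ge1/3$ to the numerator. For any event $\mathcal A$ determined by $W$, the denominator is at most $\Lambda_j(u\ne1_{\mathcal A})$. Since $\sigma(-\infty,t/2]\le e^{-t^2/8}$, we get

$$
T_W(f)\ge\frac1{3\,[\,2e^{-t^2/8}+\operatorname{err}_j(\mathcal A)\,]},
\tag{B.2}
$$

where

$$
\operatorname{err}_j(\mathcal A)=\Lambda_*(z=0,\ \mathcal A)+\Lambda_*(z_{-j}=0,\ z_j>t/2,\ \mathcal A^c).
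$$

**3. Arbitrary decoupling variables.** Under $\Lambda_*$, let $\pi_j^0(W)$ and $\pi_j^+(W)$ be the conditional probabilities of $z_j=0$ and $z_j>t/2$. Let $\mathbb E_0$ denote expectation over $(W\mid z=0)$. By conditional independence, this law has density $\prod_i\pi_i^0$ with respect to the $W$-marginal of $\Lambda_*$. So $R_j=\pi_j^+/\pi_j^0$ is almost surely finite under it.

For $\mathcal A_j=\{\pi_j^+>\pi_j^0\}$,

$$
\operatorname{err}_j(\mathcal A_j)=\int\min(\pi_j^0,\pi_j^+)\prod_{i\ne j}\pi_i^0\,d\Lambda_*=\mathbb E_0\min(1,R_j).
$$

For a conflicting pair, conditional independence and (B.1) give

$$
\mathbb E_0R_iR_j\le\Lambda_*\big(z_i,z_j>t/2,\ \text{all other coordinates }0\big)
=\iint_{x,y>t/2}e^{-Q_{ij}xy}\,\sigma(dx)\,\sigma(dy)\le p^{-3}.
$$

Draw $W$ given $z=0$, and form a set $\mathcal S$ by including each $j$ independently with probability $\min(1,R_j)$. It contains a conflicting pair with probability at most $p^2p^{-3}=1/p$. Otherwise it has fewer than $N_0$ elements. Therefore

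$$
\sum_j\operatorname{err}_j(\mathcal A_j)=\mathbb E|\mathcal S|\le N_0+1 .
$$

For some $j$, (B.2) now gives $T_W(f)\ge p/[3(N_0+3)]\ge c\lambda L^2/\log^3(\lambda L)$. This proves (a).

**4. The anti-correlation Gaussian.** Here $s=d-M_{jj}>\lambda_{\max}(Q)-1\ge1/3$. On $\{z_{-j}=0\}$ we have $r_j/s\sim\mathrm N(z_j,1/s)$. The event $\mathcal A=\{r_j/s>t/4\}$ therefore has

$$
\operatorname{err}_j(\mathcal A)\le2e^{-st^2/32}\le2e^{-t^2/96}.
$$

By (B.2) and $t^2\ge L$, we obtain $T_W(f)\ge e^{L/96}/12$. This proves (b). $\square$
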